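# Decoding Oblivious Common-Reward Multi-Player Bandits: Undetectable Players, a Counting Threshold, and Recovery of the Reward Table

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *oblivious common-reward multi-player multi-armed bandit* (OC-MPMAB) of Li, Lai, and Wang, independent gradient-bandit learners share one reward and are not told that other players exist. This paper asks whether they can find out. For stepsizes of order $t^{-\theta}$, the answer has two sharp thresholds. First, if $\theta<1/2$ and play settles on a pure profile, the entire observation stream of a player is absolutely continuous with respect to that of a lone learner. Second, if $\theta\ge1/2$, one explicit statistic of the rewards detects the other players on the same event, and counts them when arm sets have equal size. Third, if $\theta=1$, then for almost every reward table, the rewards of a single run almost surely determine the number of players, their numbers of arms, and every entry of the table, up to relabeling. No action needs to be observed. For each $\theta<1$, such recovery fails once there are enough players. The recovery proof continues the learning curve to complex time, where it reaches every joint action.

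## 1 Introduction

Gradient bandit algorithms adjust a softmax policy using sampled arms and rewards (Williams 1992). With one player and no ties, they find the best arm at every constant stepsize (Mei et al. 2024). Li, Lai, and Wang (2026) study several such learners that receive a common reward while being unaware of each other. They show that the learners jointly perform stochastic gradient ascent on a hidden objective, and that they can be trapped at suboptimal joint actions under stepsizes of order $1/t$.

In that model, the reward table and the number of players are available only to the analyst. Yet the hidden players are learning, and their progress affects the shared reward. It is therefore natural to ask how much of the hidden system a player can infer from the data it already has. Existing methods for estimating the number of players use dedicated collision protocols, and existing methods for inferring rewards from a learner observe its actions. Neither source of information is present here.

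We show that the answer is governed by the exponent of the stepsize $\gamma_t\asymp t^{-\theta}$. Our contributions are the following:

- For $\theta<1/2$, hidden players are undetectable. A test that never raises a false alarm for a lone learner stays silent on almost every run that settles (Theorem 1).
- For $1/2\le\theta\le1$, a normalized covariance between stepsizes and rewards converges on such runs to $\sum_j(1-1/K_j)$, where $K_j$ is the number of arms of player $j$ (Theorem 2).
- For $\theta=1$, the reward sequence almost surely identifies a generic table among all tie-free tables of all sizes (Theorem 4). This is the main result. In particular, a trapped player has enough information to identify its own globally optimal arm. No smaller exponent works for all numbers of players (Proposition 2).

**Notation.** A joint action is $\mathbf a=(a_1,\ldots,a_N)$, and we identify it with the corresponding pure policy. The joint action $\mathbf a^{jx}$ is obtained by replacing $a_j$ with $x$, and $\mathbf a^{jx,kv}$ makes two replacements. Two joint actions are *neighbors* if they differ in one coordinate. Primes denote objects attached to a second table $r'$, and dots denote time derivatives. Constants $c,C>0$ may change between lines.

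## 2 OC-MPMAB Model

### 2.1 System Model and Gradient Bandit Update

There are $N\ge1$ players, and player $j$ has an arm set $\mathcal A_j$ of size $K_j\ge2$. A table is a function $r:\prod_j\mathcal A_j\to(0,1)$. In round $t$, the players independently draw arms $A_{j,t}$ from $\pi_{j,t}(x)\propto e^{H_{j,t}(x)}$. All of them receive the same Bernoulli reward $R_t$ with mean $r(A_{1,t},\ldots,A_{N,t})$. Starting from $H_{j,1}=0$, they update

$$H_{j,t+1}(x)=H_{j,t}(x)+\gamma_tg_{j,t}(x),\qquad g_{j,t}(x)=R_t\bigl(\mathbf 1\{A_{j,t}=x\}-\pi_{j,t}(x)\bigr).$$

The schedule is common and known to the observer:

$$\gamma_t=\eta(t+t_0)^{-\theta},\qquad \Gamma_t=\sum_{s\le t}\gamma_s,\qquad \eta>0,\quad t_0\ge0,\quad 0\le\theta\le1 .$$

The *stream* of player $i$ is $(A_{i,t},R_t)_{t\ge1}$.

For a product policy $\pi$, let $J(\pi)$ be the expected reward, and let $Q_j(x)$ be the expected reward when player $j$ plays $x$ instead. With $\mathcal F_t$ the full history before round $t$,

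$$\mathbb E[g_{j,t}(x)\mid\mathcal F_t]=\mathcal G_{jx}(\pi_t),\qquad \mathbb E[g_{j,t}(x)^2\mid\mathcal F_t]\le\pi_{j,t}(x),\qquad \sum_xH_{j,t}(x)=0, \tag{1}$$

where $\mathcal G_{jx}(\pi)=\pi_j(x)(Q_j(x)-J)=\partial J/\partial H_j(x)$ (Li, Lai, and Wang 2026, Proposition 1). The gradient flow $\dot H=\nabla J$ induces the polynomial vector field

$$\dot\pi_j(x)=F_{jx}(\pi)=\pi_j(x)\Bigl(\mathcal G_{jx}-\sum_{v\in\mathcal A_j}\pi_j(v)\mathcal G_{jv}\Bigr). \tag{2}$$

### 2.2 Tie-Free and Generic Tables

A table is *tie-free* if neighbors always have different rewards. At a joint action $\mathbf a$, for $x\ne a_j$, $v\ne a_k$, and $j\ne k$, define

$$\Delta_{jx}=r(\mathbf a)-r(\mathbf a^{jx}),\qquad I_{jx,kv}=r(\mathbf a^{jx})+r(\mathbf a^{kv})-r(\mathbf a)-r(\mathbf a^{jx,kv}),$$

$$\beta_j(\mathbf a)=-\frac2{K_j}\sum_{x\ne a_j}\frac1{\Delta_{jx}}+\frac1{K_j-1}\sum_{x\ne a_j}\sum_{k\ne j}\sum_{v\ne a_k}\frac{I_{jx,kv}}{K_k\Delta_{jx}\Delta_{kv}}. \tag{3}$$

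A table is *generic* if it satisfies three conditions:

- **(G1)** Its entries are distinct.
- **(G2)** For every $\mathbf a$, the numbers $\beta_1(\mathbf a),\ldots,\beta_N(\mathbf a)$ are distinct.
- **(G3)** On each open face of the product of simplices, every critical point of $J$ is nondegenerate.

Lebesgue-almost every table of each shape is generic. For (G2), the difference $\beta_j-\beta_k$ is a rational function of $r$, and additive tables, for which $I=0$, show that it is not identically zero. For (G3), adding an additive table shifts the gradient of $J$ on a face by an arbitrary constant, so the theorems of Sard and Fubini apply.

Two tables are *isomorphic* if they differ by a relabeling of the players and of each player's arms.

## 3 Settling and the Reward Deficit

Let $S_{\mathbf a}$ be the event $\{\pi_t\to\mathbf a\}$. We say that play *settles* on the event $S=\bigcup_{\mathbf a}S_{\mathbf a}$. This section records when settling occurs and how fast it is.

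**Proposition 1 (Settling).** *(a) If all $\Delta_{jx}$ at $\mathbf a$ are positive, then $\Pr(S_{\mathbf a})>0$. In particular, $\Pr(S)>0$ for every tie-free table. (b) If $r$ is generic and $\theta>1/2$, then $\Pr(S)=1$.*

*Proof sketch.* Part (a) uses an exponential supermartingale. In part (b), the policies converge to a critical point on some face, and the sampling noise excludes the mixed ones. Both arguments are standard, and Appendix A.1 gives them in full. ∎

**Lemma 1 (Reward deficit).** *Let $r$ be tie-free. Almost surely on $S_{\mathbf a}$, for all $j$ and $x\ne a_j$, we have $\Delta_{jx}>0$ and $\pi_{j,t}(x)=\Gamma_t^{-1+o(1)}$. If $\theta>0$, then moreover*

$$\pi_{j,t}(x)\sim\frac1{K_j\Delta_{jx}\Gamma_t},\qquad\text{and hence}\qquad r(\mathbf a)-J(\pi_t)\sim\frac1{\Gamma_t}\sum_{j=1}^N\Bigl(1-\frac1{K_j}\Bigr).$$

*Proof sketch.* The preferences of the $K_j-1$ losing arms decrease at a common rate, which the zero-sum identity in (1) fixes. See Appendix A.2. ∎

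## 4 Detecting and Counting Hidden Players

By Lemma 1, hidden players perturb the mean reward by about $1/\Gamma_t$. The next two theorems show that this perturbation is detectable exactly when $\sum_t\Gamma_t^{-2}=\infty$.

**Theorem 1 (Undetectability).** *Let $r$ be tie-free and $\theta<1/2$. Fix a player $i$ and a joint action $\mathbf a$. If a measurable set $B$ of streams has probability zero for a lone learner with arm means $r(\cdot,\mathbf a_{-i})$, then*

$$\Pr\bigl(\{(A_{i,t},R_t)_{t\ge1}\in B\}\cap S_{\mathbf a}\bigr)=0 .$$

*Consequently, any test that almost surely answers "alone" in every single-player Bernoulli bandit also does so almost surely on $S$.*

*Proof.* Define a second law $\tilde P$ on full histories. In round $t$, draw $A_{i,t}\sim\pi_{i,t}$, and draw $R_t$ with mean $r(A_{i,t},\mathbf a_{-i})$. Then draw the remaining arms from their true conditional law given $(\mathcal F_t,A_{i,t},R_t)$, and update as usual. Under $\tilde P$, the stream of player $i$ is that of the lone learner.

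Put $\varepsilon_t=1-\pi_t(\mathbf a)$. Under the true law, the mean of $R_t$ given $\mathcal F_t$ and $A_{i,t}=x$ is $Q_i(x)$, which is within $\varepsilon_t$ of $r(x,\mathbf a_{-i})$. All these means are bounded away from $0$ and $1$. The likelihood ratio of $\tilde P$ to the true law is therefore $L_T=\prod_{t\le T}(1+\xi_t)$, where the $\xi_t>-1$ are martingale differences with $|\xi_t|\le C\varepsilon_t$.

On $S_{\mathbf a}$, Lemma 1 gives $\varepsilon_t^2=t^{-2(1-\theta)+o(1)}$, which is summable. Thus $\sum\xi_t$ and $\sum\xi_t^2$ converge, and $L_\infty>0$ almost surely on $S_{\mathbf a}$. The claim follows from $\mathbb E[L_\infty\mathbf 1_B]\le\tilde P(B)=0$. ∎

**Theorem 2 (Counting).** *Let $r$ be tie-free, let $1/2\le\theta\le1$, and put $\bar R_T=T^{-1}\sum_{t\le T}R_t$. Almost surely on $S$,*

$$\frac1{\log\Gamma_T}\sum_{t\le T}\gamma_t(\bar R_T-R_t)\longrightarrow\sum_{j=1}^N\Bigl(1-\frac1{K_j}\Bigr).$$

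*Proof.* On $S_{\mathbf a}$, split the sum as

$$\sum_{t\le T}\gamma_t\bigl(r(\mathbf a)-J(\pi_t)\bigr)+\sum_{t\le T}\gamma_t\bigl(J(\pi_t)-R_t\bigr)+\Gamma_T\bigl(\bar R_T-r(\mathbf a)\bigr).$$

The first term gives the stated limit, by Lemma 1 and $\sum_{t\le T}\gamma_t/\Gamma_t\sim\log\Gamma_T$. The second is a martingale, which converges if $\theta>1/2$ and is $o(\log T)$ if $\theta=1/2$. By Lemma 1 and Azuma's inequality, the third is almost surely $O(1)+O(\Gamma_T\sqrt{\log T/T})=o(\log\Gamma_T)$. ∎

Player $i$ is thus alone exactly when the limit equals $1-1/K_i$. If all players have the same number of arms, the limit determines $N$. In general it does not: three two-armed players contribute as much as two four-armed players. The next section resolves this ambiguity when $\theta=1$.

## 5 Recovery of the Reward Table

### 5.1 Why Slower Decay Does Not Suffice

**Proposition 2 (Unrecoverable entries).** *Let $\theta<1$ and $N>1/(1-\theta)$, and fix $K_1,\ldots,K_N$. No rule recovers almost every table of this shape almost surely up to isomorphism, even from all actions and rewards.*

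*Proof.* Let $\mathbf a$ be optimal for a tie-free table $r$, and let $\mathbf b$ differ from $\mathbf a$ in every coordinate. On $S_{\mathbf a}$, Lemma 1 gives $\pi_t(\mathbf b)=t^{-N(1-\theta)+o(1)}$, so $\mathbf b$ is played finitely often. If $r'$ differs from $r$ only at $\mathbf b$, their likelihood ratio changes only when $\mathbf b$ is played. It therefore has a positive limit on $S_{\mathbf a}$. Since $\Pr(S_{\mathbf a})>0$, the two laws are not mutually singular. The tables are not isomorphic, because their entries have different sums. By Fubini's theorem, a rule that is correct for almost every table would be correct for some such pair, which is impossible. ∎

### 5.2 Rigidity of the Learning Curve

We first show that the deterministic curve $\tau\mapsto J(\pi(\tau))$ determines the table. Because (2) is polynomial, it makes sense for complex time $\tau$ and for complex vectors $\pi_j$ with coordinate sum one. Near a joint action $\mathbf a$ of a tie-free table, we use the coordinates

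$$z_{jx}=\Delta_{jx}\,\frac{\pi_j(x)}{\pi_j(a_j)},\qquad x\ne a_j .$$

An *end at $\mathbf a$* is a solution of (2) along the tail of a ray $\arg\tau=\text{const}$ such that $\tau z_{jx}\to1/K_j$ for all $j,x$ as $|\tau|\to\infty$. This is the behavior found in Lemma 1, but now $\mathbf a$ need not be an equilibrium. For two tables, write $\mathbf a\approx\mathbf a'$ if there are ends at $\mathbf a$ and $\mathbf a'$, along the same ray, with $J(\pi(\tau))=J'(\pi'(\tau))$ identically.

**Lemma 2 (Continuation).** *For some $L,\delta>0$, an end at $\mathbf a$ extends as a holomorphic function of $\ell=\log\tau$ to*

$$D=\{\ell\in\mathbb C:\ \operatorname{Re}\ell>L,\ |\ell|<\delta e^{\operatorname{Re}\ell}\}.$$

*Uniformly on $D$ as $\operatorname{Re}\ell\to\infty$,*

$$z_{jx}\sim\frac1{K_j(\tau+\beta_j(\mathbf a)\ell)}.$$

*Proof sketch.* We change to variables in which the leading part of the flow is a translation, and integrate the remainder inward from infinity. See Appendix A.3. ∎

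Each player therefore runs on its own clock $\tau+\beta_j\log\tau$. In real time these clocks are asymptotically equal. Winding many times around infinity makes $\log\tau$ comparable to $\tau$ and separates them.

**Lemma 3 (Shape).** *Let $r$ be generic and $r'$ tie-free, and suppose $\mathbf a\approx\mathbf a'$. Then $r(\mathbf a)=r'(\mathbf a')$ and $N=N'$. Moreover, the players of $r'$ can be indexed so that $K_j'=K_j$ and $\beta'_j(\mathbf a')=\beta_j(\mathbf a)$ for all $j$.*

*Proof.* Letting $|\tau|\to\infty$ gives $r(\mathbf a)=r'(\mathbf a')$. The identity $J=J'$ extends to a common domain $D$. For each sufficiently large real $M$, the points

$$\ell_n=\log(Mn)+2\pi\mathrm in \tag{4}$$

lie in $D$ for all large integers $n$. Since $r(\mathbf a)-J=\sum z_{jx}+O(|z|^2)$, evaluating $n(r(\mathbf a)-J)$ at $\ell_n$ and letting $n\to\infty$ gives

$$\sum_{j=1}^N\frac{1-1/K_j}{M+2\pi\mathrm i\beta_j}=\sum_{j=1}^{N'}\frac{1-1/K_j'}{M+2\pi\mathrm i\beta_j'}.$$

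These rational functions of $M$ have the same poles and residues. By (G2), each residue on the left is less than one. Each player on the right contributes at least $1/2$. Hence exactly one such player corresponds to each pole, and the residue determines its number of arms. ∎

**Lemma 4 (Crossing to a neighbor).** *Let $r$ be generic and $r'$ tie-free, and suppose $\mathbf a\approx\mathbf a'$. Every neighbor $\mathbf b$ of $\mathbf a$ satisfies $\mathbf b\approx\mathbf b'$ for some neighbor $\mathbf b'$ of $\mathbf a'$.*

*Proof sketch.* After separating the clocks, we run the clock of one player back to a bounded value while the other players stay nearly pure. In the limit, this player follows a single-player trajectory. That trajectory is an algebraic curve with a point at infinity for each arm. We follow it to the desired arm and then let all clocks tend to infinity again. The identity $J=J'$ forces the second system to make a corresponding move. Appendix A.4 contains the complete proof. ∎

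**Theorem 3 (Rigidity).** *Let $r$ be generic, and let $r'$ be a tie-free table of any shape. Suppose that they have ends along the positive real axis with*

$$J(\pi(\tau))-J'(\pi'(\tau))=O(e^{-c\tau})$$

*for some $c>0$. Then $r$ and $r'$ are isomorphic.*

*Proof.* Put $w=e^{\ell/2}$. By Lemma 2, $f=J-J'$ is a bounded holomorphic function on a half-plane $\operatorname{Re}w\ge w_0$, and it is $O(e^{-cw^2})$ for real $w$. For $\lambda>0$, apply the Phragmén–Lindelöf principle to $f(w)e^{\lambda(w-w_0)}$, first in the two quadrants and then in the half-plane. This bounds it by $\sup|f|$. Letting $\lambda\to\infty$ gives $f\equiv0$, so $\mathbf a\approx\mathbf a'$ for the two limit points.

By Lemma 3, the tables have the same shape. Thus every joint action in either table has $\sum_j(K_j-1)$ neighbors. Whenever $\mathbf b\approx\mathbf b'$, Lemma 4 matches each neighbor of $\mathbf b$ with a neighbor of $\mathbf b'$ of equal reward. By (G1), this matching is injective, and hence onto.

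By connectivity, every joint action of each table is matched, and (G1) makes $\approx$ a bijection. This bijection preserves rewards and adjacency. Every isomorphism between Cartesian products of complete graphs on at least two vertices consists of a permutation of the factors and bijections between corresponding factors (Hammack, Imrich, and Klavžar 2011, Chapter 6). It is therefore an isomorphism of tables. ∎

### 5.3 Recovery from One Run

When $\theta=1$, we have $\Gamma_t=\eta\log t+O(1)$. Sampling errors that are polynomially small in $t$ are then exponentially small in flow time, as Theorem 3 requires.

**Lemma 5 (Shadowing).** *Let $r$ be tie-free and $\theta=1$. Almost surely on $S_{\mathbf a}$, there is an end $\pi(\tau)$ at $\mathbf a$, along the positive real axis, with $\pi_t-\pi(\Gamma_t)=O(t^{-1/3})$.*

The proof is in Appendix A.5. Call a tie-free table $r'$ *compatible* with $(R_t)$ if it has an end $\pi'$ along the positive real axis such that, for some $t_1$ and $c>0$,

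$$\sum_{t_1\le t\le T}\bigl(R_t-J'(\pi'(\Gamma_t))\bigr)=O(T^{1-c}).$$

This property involves only the rewards and the schedule.

**Theorem 4 (Recovery from rewards alone).** *Let $r$ be generic and $\theta=1$. Almost surely, $r$ is compatible with $(R_t)$, and every compatible table, with any number of players and arms, is isomorphic to $r$.*

*Proof.* Proposition 1(b), Lemma 5, and Azuma's inequality show that $r$ is almost surely compatible, with $c=1/3$. Suppose that $r'$ is also compatible, and put $f(\tau)=J(\pi(\tau))-J'(\pi'(\tau))$. The partial sums of $f(\Gamma_t)$ are $O(T^{1-c})$ for some $c\in(0,1)$. Moreover, $f$ is Lipschitz, and $\Gamma_t$ varies by $O(T^{-c/2})$ over the window $T\le t\le T+T^{1-c/2}$. Averaging over this window gives $f(\Gamma_T)=O(T^{-c/2})$. Hence $f(\tau)=O(e^{-c\tau/(2\eta)})$, and Theorem 3 applies. ∎

**Corollary 1 (Locating the optimum).** *Under the assumptions of Theorem 4, the stream of each player almost surely determines that player's arm in the globally optimal joint action, including on runs that settle at a suboptimal one.*

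*Proof.* On $S_{\mathbf a}$, Lemma 1 shows that player $i$ samples each arm $x$ infinitely often. The corresponding empirical mean converges to $r(x,\mathbf a_{-i})$. By (G1), these values locate the player and its arms in the recovered table. ∎

## 6 Related Work

**Unknown numbers of players.** Rosenski, Shamir, and Szlak (2016) estimate the number of players from collisions. Lugosi and Mehrabian (2018) do so without observing collisions directly. Both use a known form of interaction and a dedicated protocol. In OC-MPMAB (Li, Lai, and Wang 2026), the interaction is an unknown table, and our observer leaves the learning rule unchanged.

**Learning from learners.** Guo et al. (2021) estimate bandit rewards from the actions of one demonstrator, and Petriconi, Menet, and Vernade (2026) treat randomized demonstrators. For games, An and Du (2026) identify payoff differences from conditional choice probabilities, and Zhang et al. (2025) learn utilities by paying the agents. These works observe the actions of a known set of learners. To our knowledge, Theorem 4 is the first result that identifies an entire game, including its number of players, from rewards alone.

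**Gradient bandits and proof techniques.** Mei et al. (2024), Baudry et al. (2025), and Lattimore (2026) analyze convergence and regret for one player. The first step of Lemma 1 adapts the comparison of preferences with sampling counts in Mei et al. (2024). The reciprocal coordinates $e^{-H}$, which underlie Appendices A.3 and A.4, appear for one learner in Barzdukas et al. (2026). Theorem 1 uses a sequential form of the criterion of Kakutani (1948). Proposition 1(b) follows the method of Pemantle (1990), and Lemma 5 is a shadowing argument of the kind surveyed by Benaïm (1999). Rescaling a differential equation near a complex singularity goes back to Painlevé. The new ingredients are the separation of players by winding and the passage between joint actions in Lemma 4.

## 7 Conclusion

The stepsize schedule determines what oblivious players can learn about one another. On runs that settle, hidden players are undetectable for $\theta<1/2$ and detectable for $\theta\ge1/2$. At $\theta=1$, the schedule under which Li, Lai, and Wang exhibit traps, the rewards almost surely reveal the whole of a generic table.

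The recovery theorem concerns identifiability from an infinite run, and it provides neither a finite-sample rate nor an efficient decoder. Tables with ties are not covered. For $\theta\le1/2$, we have shown only that settling has positive probability.

## A Omitted Proofs

When one player is fixed, we drop its index. Arm indices then range over the arms other than $a_j$, unless stated otherwise.

Put $U_x(t)=\sum_{s<t}\gamma_s\pi_s(x)$. By (1), the martingale part of $H_t(x)$ has predictable variation at most $\gamma_1U_x(t)$. Almost surely, it therefore converges if $U_x$ is bounded and is $o(U_x)$ otherwise.

### A.1 Proof of Main-Text Proposition 1

**Part (a).** In some neighborhood $W$ of $\mathbf a$, we have $\mathcal G_{jx}\le-c\pi_j(x)$ for all $j$ and $x\ne a_j$. By (1), for small $\lambda>0$, each $e^{\lambda H_{j,t}(x)}$ is a supermartingale while $\pi_t\in W$. Choose $L$ with $e^{-\lambda L}\sum_jK_j\le1/2$.

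With positive probability, all rounds before time $n$ play $\mathbf a$ and receive reward one. Along this history, $H_j(x)\le0$ for $x\ne a_j$, and $H_j(a_j)\to\infty$ as $n\to\infty$. For large $n$, the inequalities

$$H_{j,t}(x)\le H_{j,n}(x)+L\qquad\text{for all } j \text{ and } x\ne a_j$$

therefore force $\pi_t\in W$, by the zero-sum identity. The maximal inequality shows that they hold for all $t\ge n$ with conditional probability at least $1/2$.

On this event, each player has an arm with $U_x\to\infty$. Otherwise its preferences would be bounded, and its probabilities bounded below, contradicting $\Gamma_t\to\infty$. For that arm, $H(x)\to-\infty$. The other losing preferences are bounded above, so $H(a_j)\to\infty$ and $\pi_t\to\mathbf a$.

**Part (b).** Taylor expansion gives

$$\pi_{t+1}=\pi_t+\gamma_t(F(\pi_t)+\xi_t)+O(\gamma_t^2),$$

with bounded martingale differences $\xi_t$. Along (2), $\dot J=\|\mathcal G\|^2$. Hence $J$ is a strict Lyapunov function, and the equilibria are the critical points of $J$ on open faces. By (G3), these form a discrete semialgebraic set in each face, so they are finite in number. A bounded stochastic approximation with $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$, a strict Lyapunov function, and finitely many equilibria converges almost surely to an equilibrium (Benaïm 1999, Section 4 and Corollary 6.6).

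It remains to exclude an equilibrium $\pi^*$ on a face of positive dimension. Since $J$ is multi-affine, its Hessian on the face has zero trace. By (G3), it has a positive eigenvalue. On the tangent space of the face, $DF(\pi^*)$ is this Hessian multiplied by a positive definite matrix, so it has an unstable eigenvector there. The covariance of $\xi_t$ at $\pi^*$ is nondegenerate on that tangent space, because each joint action in the support is played and rewarded with positive probability.

Write a local $C^2$ center-stable manifold as $\{h=0\}$, where $Dh(\pi^*)$ is the projection onto the unstable subspace. Invariance gives $Dh\cdot F=B(\pi)h$, where $B$ is continuous and $B(\pi^*)$ is the unstable block of $DF(\pi^*)$. In a suitable inner product and a small neighborhood $W$ of $\pi^*$, the process $Y_t=h(\pi_t)$ then satisfies

$$Y_{t+1}=Y_t+\gamma_t(BY_t+\tilde\xi_t)+O(\gamma_t^2),\qquad \langle Y,BY\rangle\ge0,\qquad \mathbb E[|\tilde\xi_t|^2\mid\mathcal F_t]\ge c,$$

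with bounded martingale differences $\tilde\xi_t$.

Let $\nu_n^2=\sum_{t\ge n}\gamma_t^2$, so that $\gamma_n=o(\nu_n)$. Let $T$ be the first time $t\ge n$ with $\pi_t\notin W$ or $|Y_t|\ge\lambda\nu_n$. For small $W$ and large $n$, the drift of $|Y_t|^2$ before $T$ is at least $c\gamma_t^2$. Optional stopping gives $c\nu_n^2\Pr(T=\infty\mid\mathcal F_n)\le4\lambda^2\nu_n^2$. Fix $\lambda$ so small that this probability is at most $1/2$.

After $T$, and while the process stays in $W$, we have $|Y_t|\ge\lambda\nu_n+M_t-C\nu_n^2$, where $M$ is a martingale that starts at zero and has variance at most $C\nu_n^2$. Remaining in $W$ with $Y_t\to0$ requires $M_\infty\le-\lambda\nu_n/2$. By Cantelli's inequality, this has probability at most $1-c$.

Thus the event $E_m=\{\pi_t\in W\text{ for all }t\ge m,\ \pi_t\to\pi^*\}$ satisfies $\Pr(E_m\mid\mathcal F_n)\le1-c/2$ for all large $n$. Lévy's zero-one law gives $\Pr(E_m)=0$ for every $m$. ∎

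### A.2 Proof of Main-Text Lemma 1

Work on $S_{\mathbf a}$, fix a player $j$, and put $\varepsilon_t=1-\pi_t(\mathbf a)$. The drift of $H(x)$ is $\gamma_t\pi_t(x)(-\Delta_x+O(\varepsilon_t))$. Hence

$$H(x)=-(\Delta_x+o(1))U_x+O(1),\qquad H(a_j)=-\sum_xH(x)\to\infty .$$

Let $X$ be the set of arms with $\Delta_x>0$ and $U_x\to\infty$. Preferences in $X$ tend to $-\infty$, and the others are bounded below. In particular, $X$ is nonempty.

Suppose that some arm $v\ne a_j$ lies outside $X$. For every $x\in X$, we have $\pi(x)=o(\pi(v))$, so $U_v\to\infty$ and $U_x=o(U_v)$. Then $\Delta_v<0$, and the display gives $H(a_j)\to-\infty$, a contradiction. So $X$ contains all arms other than $a_j$.

Put $V_x=\Delta_xU_x$, so that $H(x)\sim-V_x$, and fix $\epsilon>0$. At large times with $V_x>(1+\epsilon)V_v$, the ratio $\pi(x)/\pi(v)$ is small, and $V_x$ increases by less than $V_v$. Hence $V_x-(1+\epsilon)V_v$ is bounded above, and $V_x\sim V_v$. It follows that

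$$\pi(x)=e^{-(K+o(1))V_x}.$$

The increments $\gamma_t\Delta_x\pi_t(x)$ of $V_x$ tend to zero. Eventually, the increments of $e^{(K+\epsilon)V_x}$ are therefore at least $\gamma_t$, and those of $e^{(K-\epsilon)V_x}$ are at most $\gamma_t$. Thus $KV_x\sim\log\Gamma_t$, and $\pi_t(x)=\Gamma_t^{-1+o(1)}$.

If $\theta>0$, this estimate, applied to all players, makes both $\sum\gamma_t^2\pi_t(x)$ and $\sum\gamma_t\pi_t(x)\varepsilon_t$ finite. Hence $H(x)+V_x$ converges. For suitable random constants $\lambda_x>0$, the quantities $\sigma_x=\lambda_xe^{V_x}$ then satisfy

$$\Delta_x\pi_t(x)\sim\frac1{\sigma_x\prod_v\sigma_v},\qquad \sigma_x(t+1)-\sigma_x(t)\sim\frac{\gamma_t}{\prod_v\sigma_v}.$$

All $\sigma_x$ diverge and have asymptotically equal increments, so they are asymptotically equal. The increments of $\sigma_x^K$ are therefore asymptotic to $K\gamma_t$. This gives $\Delta_x\pi_t(x)\sim1/(K\Gamma_t)$. Finally, $r(\mathbf a)-J=\sum_{j,x}\Delta_{jx}\pi_j(x)+O(\varepsilon_t^2)$. ∎

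### A.3 Proof of Main-Text Lemma 2

**Local equations.** Define holomorphic functions $e_{jx}(z)$ near $z=0$ by $1+e_{jx}=\pi_j(a_j)(J-Q_j(x))/\Delta_{jx}$. Then $\mathcal G_{jx}=-(1+e_{jx})z_{jx}$, and (2) becomes

$$\dot z_{jx}=-z_{jx}\Bigl[(1+e_{jx})z_{jx}+\sum_v(1+e_{jv})z_{jv}\Bigr]. \tag{5}$$

Expanding $J-Q_j(x)=[Q_j(a_j)-Q_j(x)]-[Q_j(a_j)-J]$ gives

$$e_{jx}=-\sum_v\Bigl(\frac1{\Delta_{jv}}+\frac1{\Delta_{jx}}\Bigr)z_{jv}+\sum_{k\ne j}\sum_v\frac{I_{jx,kv}}{\Delta_{jx}\Delta_{kv}}z_{kv}+O(|z|^2).$$

Let $\bar e_j$ be the average of $e_{jx}$ over $x$. By (3), $\beta_j$ is the linear part of $\bar e_j$ evaluated at $z_{kv}=1/K_k$.

For one player with nonzero coordinates, put $\sigma_x=(\prod_vz_v)^{1/K}/z_x$, with a continuous choice of root. Then

$$z_x=\frac1{\sigma_x\prod_v\sigma_v},\qquad \dot\sigma_x=\frac{1+e_x}{\prod_v\sigma_v}.$$

Let $s$ be the average of the $\sigma_x$, and define

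$$b_x=\sigma_x-s,\qquad y=\int_0^s\prod_x(u+b_x)\,du. \tag{6}$$

If $e$ is replaced by zero, then $b$ is constant and $\dot y=1$. In general, suppose that $|z|$ and $\epsilon=|b|/|s|$ are small, where $|z|$ includes all players. Then $|y|\asymp|s|^K$, and

$$z_x=\frac{1+O(\epsilon)}{Ky},\qquad \dot b=O\bigl(|z|\,|y|^{-1/2}\bigr),\qquad \dot y=1+\bar e+O(\epsilon|z|). \tag{7}$$

The second estimate follows from $\dot b_x=(e_x-\bar e)/\prod\sigma_v$ and $K\ge2$. The third uses $\sum_x\dot b_x=0$ and $\partial y/\partial b_x=(1+O(\epsilon))s^{K-1}/(K-1)$.

**Behavior along the ray.** Along an end, $\epsilon\to0$ and $y_j\sim\tau$. By (7), $\dot b_j=O(|\tau|^{-3/2})$, so $b_j$ converges. Also $y_j=\tau+O(\log|\tau|)$. Put $\kappa=1/\max_jK_j$. Substituting back into (7) gives $\dot y_j=1+\beta_j/\tau+O(|\tau|^{-1-\kappa})$. Therefore

$$\phi=(y_j-\tau-\beta_j\ell,\ b_j)_{j\le N}$$

has a limit $\phi_\infty$.

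**Continuation.** Take $\delta$ small and $L$ large. For $\ell\in D$ and $|\phi-\phi_\infty|\le2$, each $y_j/\tau$ is close to one. The implicit function theorem, applied to (6), expresses $s_je^{-\ell/K_j}$ holomorphically in $(\ell,\phi)$, on the branch that agrees with the end. The flow becomes $d\phi/d\ell=E(\ell,\phi)$ with $E$ holomorphic, and (7) gives

$$|E|\le C\bigl(|\ell|e^{-\operatorname{Re}\ell}+e^{-\kappa\operatorname{Re}\ell}\bigr).$$

By Cauchy's estimate, a bound of the same form holds for $\partial_\phi E$ when $|\phi-\phi_\infty|\le1$.

The domain $D$ is connected and closed under adding positive real numbers. The integral of the displayed bound along a horizontal half-line in $D$ is $O(\delta+e^{-\kappa L})$. Hence, after decreasing $\delta$ and increasing $L$, the map

$$\phi\longmapsto\phi_\infty-\int_0^\infty E\bigl(\ell+u,\phi(\ell+u)\bigr)\,du$$

is a contraction on holomorphic maps from $D$ to the closed unit ball about $\phi_\infty$. Its fixed point solves the flow. The same contraction, on the half-line corresponding to the original ray, shows that the fixed point agrees with the end. Thus

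$$y_j=\tau+\beta_j\ell+O(1),\qquad b_j=O(1)\qquad\text{on }D. \tag{8}$$

The first estimate in (7) completes the proof. ∎

### A.4 Proof of Main-Text Lemma 4

Index the players as in Lemma 3. Let the desired neighbor be $\mathbf a^{kx}$, and put $K=K_k$. We continue both solutions along the same paths in complex time, which preserves $J=J'$.

**Step 1: Isolating player $k$.** Start at the point $\ell_n$ in (4), with $M$ fixed. By (8),

$$y_j,\ y_j'=n(M+2\pi\mathrm i\beta_j)+O(\log n),$$

and all $|b_j|,|b'_j|$ are at most a constant $B$. Vary time so that $y_k$ moves along the straight segment toward zero. Stop when $\min(|y_k|,|y_k'|)$ first equals a large constant $T$.

We claim that, for large $n$, the following bounds hold along the whole path:

$$|b_j|,|b_j'|\le B+1\quad\text{for all }j,\qquad cn\le|y_j|,|y_j'|\le Cn\quad\text{for }j\ne k. \tag{9}$$

As long as they hold, (7) applies, and both $d\tau/dy_k$ and $dy_k'/dy_k$ equal $1+O(1/T)$. The path has length $O(n)$, and the component of $y_k'$ along the segment moves monotonically at speed close to one. For $y=y_k$ or $y=y_k'$, it follows that

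$$\int\frac{|d\tau|}{|y|^{3/2}}=O(T^{-1/2}),\qquad\int\frac{|d\tau|}{|y|}=O(\log n),\qquad\int\frac{|d\tau|}{|y|^{1/2}}=O(n^{1/2}).$$

We have $|z|=O(1/|y_k|+1/n)$, and likewise for $z'$. By (7), each $b_j$ and $b_j'$ therefore changes by $O(T^{-1/2}+n^{-1/2}\log n)$. Each difference $y_j-y_k$ and $y_j'-y_k$ changes by $O(\log n)$. For $j\ne k$, both $y_j/n$ and $y'_j/n$ thus stay within $o(1)$ of the segment

$$\{\lambda M+2\pi\mathrm i(\lambda\beta_k+\beta_j-\beta_k):0\le\lambda\le1\}.$$

This segment avoids zero, because the $\beta_j$ are real and distinct. A continuity argument now proves (9), with $T$ chosen large and then $n\to\infty$.

Pass to a subsequence along which the stopped states converge. In the limit, all players $j\ne k$ are pure in both systems. By continuous dependence, the solutions through the limit states still satisfy $J=J'$.

In each limit system, either $z_k=0$, or $y_k$ is finite and all coordinates of $z_k$ are nonzero. The second alternative holds in at least one system, by the stopping rule. In the first case, $J$ is constant. In the second, (5) and (7) show that $y_k^2\dot J$ is close to $1-1/K$ for large $T$, so $J$ is not constant. Hence the second alternative holds in both systems.

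**Step 2: Changing the arm of player $k$.** In this step, arm indices range over all of $\mathcal A_k$. The limit solution is a single-player trajectory with distinct rewards $\rho_v=r(v,\mathbf a_{-k})$ and nonzero coordinates $\pi(v)$. Locally, put

$$w_v=\frac{\bigl(\prod_{\tilde v}\pi(\tilde v)\bigr)^{1/K}}{\pi(v)},\qquad Z=\sum_v\frac1{w_v}.$$

Then $\prod_vw_v=1$ and $\pi(v)=1/(w_vZ)$, and (2) gives $\dot w_v=(J-\rho_v)/Z$. Consequently,

$$w_v=w_v(0)-\rho_vu+\lambda,\qquad \dot u=1/Z,\qquad\dot\lambda=J/Z .$$

The trajectory lies on the plane curve $\prod_vw_v(u,\lambda)=1$. Let $\mathcal C$ be the compact Riemann surface of the irreducible component that contains it. The functions $\pi(v)$ and $J$ are meromorphic on $\mathcal C$, as is the time differential $\omega=Z\,du$. The identity $d\pi=F(\pi)\omega$ holds throughout $\mathcal C$ by analytic continuation.

Where $u$ and $\lambda$ are finite, all $w_v$ are finite and nonzero, so $\omega$ is holomorphic. At a point at infinity, the leading terms of $\lambda-\rho_vu$ cancel for at most one arm, since the $\rho_v$ are distinct. They cancel for exactly one, since $\prod_vw_v=1$. Call this arm the *type* of the point. At a point of type $x$, for $v\ne x$ and a nonzero constant $d$,

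$$w_v\sim(\rho_x-\rho_v)u,\qquad w_x\sim\frac1{d\cdot u^{K-1}},\qquad \omega\sim d\cdot u^{K-1}\,du .$$

Thus the poles of $\omega$ are exactly the points at infinity. At a point of type $x$, the policy tends to the pure arm $x$. The coordinates $z_v=(\rho_x-\rho_v)w_x/w_v$ at $\mathbf a^{kx}$ vanish there and satisfy

$$d\Bigl(\frac1{Kz_v}\Bigr)\sim\omega. \tag{10}$$

Every type occurs. Indeed, $\mathcal C$ has a point at infinity, say of type $v_0$. For $v\ne v_0$, the function $w_v$ has a pole there. It therefore has a zero on $\mathcal C$, and such a zero must be a point of type $v$.

Construct $\mathcal C'$ and $\omega'$ in the same way. The pair of trajectories lies on the algebraic curve $\{J=J'\}\subset\mathcal C\times\mathcal C'$. Let $\tilde{\mathcal C}$ be the normalization of the component that contains it. Both projections from $\tilde{\mathcal C}$ are nonconstant and hence surjective. The pullbacks of $\omega$ and $\omega'$ agree along the trajectory, so they agree everywhere.

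Choose $q\in\tilde{\mathcal C}$ above a point of the desired type $x$. It is a pole of $\omega=\omega'$, so it also lies above a point at infinity of $\mathcal C'$, of some type $x'$. Put $\mathbf b=\mathbf a^{kx}$ and $\mathbf b'=(x',\mathbf a'_{-k})$. Since $r'(\mathbf b')=r(\mathbf b)\ne r(\mathbf a)=r'(\mathbf a')$, the joint action $\mathbf b'$ is a neighbor of $\mathbf a'$.

From now on, $z$ and $z'$ denote the coordinates at $\mathbf b$ and $\mathbf b'$. By (10), all the functions $1/(Kz_{kv})$ and $1/(Kz'_{kv})$ have a pole at $q$ with the same leading term. Follow a path in $\tilde{\mathcal C}$ to a point close to $q$, avoiding the finitely many poles of $\pi$, $\pi'$, and $\omega$. At its endpoint, there is a complex number $\tau_1$ of arbitrarily large modulus such that all $\tau_1z_{kv}$ and $\tau_1z'_{kv}$ are arbitrarily close to $1/K$.

Integrating $\omega$ along this path gives a compact path in time. For large $n$, continuous dependence lets us continue the actual solutions from Step 1 along it, with the same conclusion for player $k$. For $j\ne k$, the logarithmic derivatives in (2) are bounded along this path. By (7) and (9), all coordinates $z_{jv}$ and $z'_{jv}$ at its endpoint therefore have modulus comparable to $1/n$.

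**Step 3: Returning to infinity.** Shift time so that the current time is $\tau_1$, and move outward along the ray through $\tau_1$. For any player, as long as $\zeta=\tau z_j$ is bounded, (5) gives

$$\frac{d\zeta_v}{d\log|\tau|}=\zeta_v\Bigl(1-\zeta_v-\sum_{\tilde v}\zeta_{\tilde v}\Bigr)+O(|z|). \tag{11}$$

The leading field vanishes at $\zeta=\mathbf 1/K_j$. Its Jacobian there is $-(\mathrm{Id}+\mathbf 1\mathbf 1^{\top})/K_j$, which is negative definite. A small complex ball about this point is therefore forward invariant while $|z|$ is small enough. Solutions in the ball converge to its center if $|z|\to0$.

Apply this to player $k$ in both systems. For $j\ne k$, (5) gives $|\dot z_{jv}/z_{jv}|\le C|z_j|$. These coordinates therefore remain comparable to $1/n$ until $|\tau|=\delta_1n$, for a small constant $\delta_1>0$. At that time, every coordinate of $nz$ and $nz'$ lies in a fixed compact subset of $\mathbb C\setminus\{0\}$.

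Make this the new time origin, divide time by $n$, and pass to a subsequence along which $(nz,nz')$ converges. The rescaled equations converge to (5) with $e=0$. For these limiting equations, each $b_j$ is constant and each $y_j$ is a translate of the rescaled time $\hat\tau$. By (6), $s_j$ is a branch of the inverse of a polynomial, and the solution can become singular only at the finitely many critical values of that polynomial. Choose a ray from the origin that avoids the corresponding nonzero times for all players in both systems. Along it, the limiting solutions exist for all time, $s_j\to\infty$, and $\hat\tau\hat z_{jv}\to1/K_j$.

Fix a point far along this ray, and then fix a sufficiently large $n$. By continuous dependence, every player in both actual systems has $\tau z_j$ inside the invariant ball for (11), with $|\tau|$ large. Continuing along the ray gives ends at $\mathbf b$ and $\mathbf b'$ on which $J=J'$. Hence $\mathbf b\approx\mathbf b'$. ∎

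### A.5 Proof of Main-Text Lemma 5

Let $\Phi$ be the flow of $\dot H=\nabla J$. Let $h$ be the piecewise linear interpolation with $h(\Gamma_{t-1})=H_t$, and put $\xi_t=g_t-\nabla J(H_t)$. The martingale $\sum_tt^{1/3}\gamma_t\xi_t$ converges almost surely. Summation by parts shows that the tails of $\sum_t\gamma_t\xi_t$ are $O(t^{-1/3})$. With $c=1/(3\eta)$, Gronwall's inequality gives

$$\sup_{0\le u\le1}|h(n+u)-\Phi_u(h(n))|\le Ce^{-cn}.$$

The Hessian of $J$ in $H$ is $O(1-\pi(\mathbf a))$, as one sees by subtracting the constant $r(\mathbf a)$ from the table. On $S_{\mathbf a}$, it thus tends to zero uniformly on balls of fixed radius about $h(n)$. Hence, for all $n\ge n_0$, the map $\Phi_{-1}$ is $e^{c/2}$-Lipschitz on the unit ball about $h(n+1)$.

For $m\ge n\ge n_0$, put $d_n=|\Phi_{n-m}(h(m))-h(n)|$, so that $d_m=0$. After increasing $n_0$, backward induction gives

$$d_n\le e^{c/2}\bigl(d_{n+1}+Ce^{-cn}\bigr),\qquad\text{and hence}\qquad d_n\le C'e^{-cn},$$

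uniformly in $m$. A subsequential limit of $\Phi_{n_0-m}(h(m))$ as $m\to\infty$ therefore starts an exact solution $H(\tau)$ with $H(\tau)-h(\tau)=O(e^{-c\tau})$.

This gives $\pi_t-\pi(\Gamma_t)=O(t^{-1/3})$. Closeness of the preferences also makes the ratios of corresponding probabilities tend to one. By Lemma 1, the exact solution is an end at $\mathbf a$. ∎
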